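# The Energy–Key–Throughput Tradeoff of Optimal Obfuscation over Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealth communication is studied when the sender may choose any obfuscation distribution whose average energy is sublinear in the blocklength $n$. For binary symmetric channels with distinct crossover probabilities in $(0,1/2)$, the largest message length is determined to first order as a function of the energy and key budgets, provided that this length diverges. The result holds for informational divergence and for variational distance. The converse uses hypercontractivity to show that a reliable code with a short key cannot be imitated by low-energy strings. For energy budgets of order $\sqrt n$ and informational divergence, i.i.d. obfuscation is shown to be strictly suboptimal.

## I. Introduction

In covert communication, Alice sends a message to Bob while a warden, Warren, tries to tell her transmission from silence. She can convey on the order of $\sqrt n$ bits in $n$ channel uses [1]–[4]. If Warren has the better channel, then she needs a secret key whose length is proportional to that of the message [4], [5].

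In stealth communication [6], Alice transmits obfuscation symbols when she has no message. Lentner and Kramer [7] studied obfuscation with vanishing power (VP) over binary symmetric channels (BSCs). They showed that i.i.d. obfuscation of energy $B_n$ hides codewords of energy $B_n+\Theta(\sqrt n)$. Against a stronger warden, their key is again proportional to the whole message. They also noted that the tradeoff between throughput and energy depends on the permitted obfuscation patterns.

Since Alice generates the obfuscation herself, she can design it together with her code. We therefore ask: *what is the best way to spend a given average obfuscation energy, and how much key can this energy replace?* For crossover probabilities $p\neq q$ in $(0,1/2)$ and $B_n=o(n)$, we make three contributions.

1. We prove an energy floor for imitation. Let $L$ be the energy needed to carry the message, and let $S_n$ be the energy that the key can hide. Warren has a test that accepts the code and rejects every input string of energy noticeably below $L-S_n$. The encoder may be stochastic.
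2. We find the first-order optimum over all codes and all obfuscation distributions when $B_n+S_n\to\infty$ (Theorem 3). Under a divergence constraint $\delta$, it is $L\sim e^\delta B_n$ if $B_n\gg\sqrt n$, and $L\sim e^\delta B_n+S_n$ if $B_n+S_n\ll\sqrt n$. In between, it is given by a scalar problem on Gaussian mixtures in which the key enters only through the floor.
3. We analyze the scalar problem. Under divergence and with $B_n$ of order $\sqrt n$, i.i.d. obfuscation is strictly suboptimal. With enough key, the throughput has infinite slope at zero obfuscation energy. Under variational distance and with unlimited key, on–off obfuscation is optimal and the throughput has an explicit formula.

Sec. II fixes notation and recalls a hypercontractive inequality. Sec. III treats VP codes and proves the floor. Sec. IV derives the tradeoff, and Sec. V compares it with earlier work.

## II. Preliminaries

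### A. Notation

Logarithms are natural, $\bar p=1-p$, and $[x]^+=\max(x,0)$. The energy $|x^n|$ of a binary string is its Hamming weight. Bob's channel is a BSC$(p)$ and Warren's is a BSC$(q)$, where $0<p,q<1/2$ and $p\ne q$.

For an input $x^n$, Bob's and Warren's output distributions are $P_{x^n}$ and $Q_{x^n}$. For a single Bernoulli$(\rho)$ input they are $P_\rho$ and $Q_\rho$. We define
$$D_Y=(1-2p)\log\frac{\bar p}{p},\quad D_Z=(1-2q)\log\frac{\bar q}{q},\quad \Delta=D_Z-D_Y,\quad \sigma=\frac{\sqrt{q\bar q}}{1-2q}.$$
Thus $D_Y=\mathbb D(P_1\|P_0)$, $D_Z=\mathbb D(Q_1\|Q_0)$, and $\Delta>0$ exactly when $q<p$.

Let $N$ be standard normal with density $\varphi$ and distribution function $\Phi$. The unit point mass at $t$ is $\langle t\rangle$. For a measure $\pi$ on the line, $\pi*\varphi$ has density $\int\varphi(z-t)\,d\pi(t)$.

The stealth measure $d$ is one of
$$\mathbb D(P\|R)=\int\log\frac{dP}{dR}\,dP,\qquad \mathbb V(P\|R)=\sup_{\mathcal E}\,\big(P(\mathcal E)-R(\mathcal E)\big).$$
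We allow $R$ to have total mass below one, which amounts to placing the missing mass on a point that $P$ does not charge. Both measures are nonnegative, nonincreasing in $R$, and weakly lower semicontinuous. Both satisfy data processing.

Fix $\delta>0$, with $\delta<1$ if $d=\mathbb V$. Set
$$g=e^\delta\ \text{ if } d=\mathbb D,\qquad g=1/(1-\delta)\ \text{ if } d=\mathbb V.$$
Then $d(P\|P/g)=\delta$. Data processing to one bit gives
$$P_n(\mathcal E_n)\to1,\quad \limsup d(P_n\|R_n)\le\delta\quad\Longrightarrow\quad\liminf R_n(\mathcal E_n)\ge 1/g. \tag{1}$$

### B. Hypercontractivity

For a pair $(Z,Y)$ on finite alphabets, let
$$\eta^*=\sup_{\tilde P_Z\ne P_Z}\frac{\mathbb D(\tilde P_Y\|P_Y)}{\mathbb D(\tilde P_Z\|P_Z)},$$
where $\tilde P_Y$ is the image of $\tilde P_Z$ under $P_{Y|Z}$. We use the following result of Ahlswede and Gács [8]; see also [9, Thms. 1(d) and 3]. For each $\eta\in(\eta^*,1)$ there is an $r>1/\eta$ such that, for all $n$, all $f$, and i.i.d. copies of the pair,
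$$\big\|\mathbb E[f(Y^n)\,|\,Z^n]\big\|_r\le\|f(Y^n)\|_{\eta r}. \tag{2}$$

## III. Codes for VP Communication

A code has a uniform message $W\in\{1,\dots,M\}$ and an independent uniform key $V\in\{1,\dots,K\}$. The encoder maps $(W,V)$ and private randomness to $X^n$. For each key $v$, Bob has disjoint decoding sets $\mathcal D_{w,v}$. The average error probability is $P_e$.

We require $K\le K_n$ and express the key budget in units of energy:
$$S_n=\frac{\log K_n}{\Delta}\ \text{ if } q<p,\qquad S_n=\infty\ \text{ if } p<q.$$
We also write
$$\imath(x^n,y^n)=\log\frac{P_{x^n}(y^n)}{P_0^n(y^n)}=\sum_j x_j\log\frac{P_1(y_j)}{P_0(y_j)}.$$

### A. Random Codes with Padding

The first lemma is the usual reliability and resolvability argument [4], [7], [10], [11], with one addition: Alice may pad her codeword with noise.

Let $u\to\infty$ and $\rho=u/m\to0$. Draw a codebook $\mathcal C$ of $MK$ words of length $m$ with i.i.d. Bernoulli$(\rho)$ symbols. Before transmitting, Alice privately draws a number $\rho'$ and adds an i.i.d. Bernoulli$(\rho')$ string modulo two. We assume that $\rho'$ is bounded by a deterministic sequence tending to zero. Let $P_{Z|\mathcal C}$ be Warren's output distribution and let $\bar P=\mathbb E[P_{Z|\mathcal C}]$.

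**Lemma 1.** Fix $\xi\in(0,1)$.

(a) If $\log M\le(1-\xi)uD_Y$, then $\mathbb E[P_e]\to0$ for a suitable decoder.

(b) If $\log MK\ge(1+\xi)uD_Z$, then $\mathbb E[\mathbb D(P_{Z|\mathcal C}\|\bar P)]\to0$.

*Proof:* (a) Bob looks for a unique word of his subcodebook with $\imath>\tau=(1-\xi/2)uD_Y$. Condition on $\rho'$. For the transmitted word, $\imath$ has mean $(1-2\rho')uD_Y$ and variance $O(u)$, so it exceeds $\tau$ with probability tending to one.

Any other word is independent of the output, which is i.i.d. $P_{\tilde\rho}$ with $\tilde\rho=\rho+\rho'-2\rho\rho'$. For such a word,
$$\mathbb E[e^{\imath}]=\Big(\sum_y\frac{P_{\tilde\rho}(y)P_\rho(y)}{P_0(y)}\Big)^m=(1+O(\rho\tilde\rho))^m=e^{o(u)}.$$
Hence some wrong word passes with probability at most $Me^{-\tau+o(u)}\to0$.

(b) Padding commutes with the BSC, so by data processing we may assume $\rho'=0$. Let $0<\omega\le1$ and $f(\omega)=\sum_zQ_1(z)^{1+\omega}Q_0(z)^{-\omega}$. Apply Jensen's inequality over the words not sent, and then use $\log(1+y)\le y^\omega/\omega$. This gives
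$$\mathbb E[\mathbb D(P_{Z|\mathcal C}\|Q_\rho^m)]\le\mathbb E\log\Big(1+\frac{Q_{X^m}(Z^m)}{MK\,Q_\rho^m(Z^m)}\Big)\le\frac{\big(1+\rho(f(\omega)-1)+O(\rho^2)\big)^m}{\omega(MK)^\omega}.$$
Since $f(0)=1$ and $f'(0)=D_Z$, the bound vanishes for a small fixed $\omega$. ∎

### B. Energy of Reliable Codes

For the rest of this section, consider any sequence of codes with $P_e\to0$ and
$$L=\frac{\log M}{D_Y}\to\infty.$$
Fix $\xi\in(0,1)$. Under $P_{x^n}$, the variable $\imath(x^n,Y^n)$ has mean $|x^n|D_Y$ and variance $O(|x^n|)$. Chebyshev's inequality gives, uniformly for $|x^n|\le t\le L$,
$$P_{x^n}\big[\imath(x^n,Y^n)>(t+\xi L/2)D_Y\big]=O(1/L). \tag{3}$$

**Lemma 2.** $\Pr[|X^n|\le(1-\xi)L]\to0$.

*Proof:* Let $\tau=(1-\xi/2)LD_Y$. The probability that Bob decodes correctly and $\imath(X^n,Y^n)\le\tau$ is at most
$$\frac{e^\tau}{MK}\sum_{w,v}P_0^n(\mathcal D_{w,v})\le \frac{e^\tau}{M}=e^{-\xi LD_Y/2}.$$
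By (3), the probability in the lemma is at most this quantity plus $P_e+O(1/L)$. ∎

### C. An Energy Floor for Imitation

If $q<p$, we may generate $Y^n$ by passing $Z^n$ through a BSC$\big(\frac{p-q}{1-2q}\big)$, since this leaves both marginal channels unchanged. Conditional probabilities given $z^n$ refer to this coupling.

**Lemma 3.** Let $q<p$ and $D_Y/D_Z<\eta<1$. There is an $r$ such that, for all $n$, all $x^n$, and all $\mathcal E\subseteq\{0,1\}^n$,
$$Q_{x^n}\big\{z^n:\Pr[Y^n\in\mathcal E\,|\,z^n]\ge\tfrac14\big\}\le4^rP_{x^n}(\mathcal E)^{1/\eta}.$$

*Proof:* Adding $x^n$ to both outputs reduces the claim to the all-zero input. It then follows from (2), with $f$ the indicator of $\mathcal E$, once we show that $\eta^*\le\eta_0=D_Y/D_Z$.

Every distribution of $Z$ has the form $Q_t(1)=q+(1-2q)t$, where $t$ ranges over an interval that contains $[0,1]$ and is symmetric about $1/2$. Its image is $P_t(1)=p+(1-2p)t$. We must show that
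$$\psi(t)=\eta_0\mathbb D(Q_t\|Q_0)-\mathbb D(P_t\|P_0)\ge0.$$
We have $\psi(0)=\psi'(0)=\psi(1)=0$. With $\sigma_p^2=p\bar p/(1-2p)^2$,
$$\psi''(t)=\frac{\eta_0}{\sigma^2+t(1-t)}-\frac1{\sigma_p^2+t(1-t)}.$$
This function is symmetric about $1/2$, so
$$0=\psi(1)=\int_0^1(1-t)\psi''(t)\,dt=\int_0^{1/2}\psi''(t)\,dt=\psi'(1/2).$$
In particular, $\psi$ itself is symmetric about $1/2$.

The sign of $\psi''$ is that of $\eta_0\sigma_p^2-\sigma^2-(1-\eta_0)t(1-t)$, which decreases strictly for $t<1/2$. Since $\psi''$ integrates to zero over $[0,1/2]$, it changes from positive to negative at some $t_0\in(0,1/2)$. For $t\le t_0$, the function $\psi$ is convex with a double zero at $0$, so it is nonnegative. On $[t_0,1/2]$ we have $\psi'\ge\psi'(1/2)=0$. Hence $\psi\ge0$ everywhere. ∎

**Lemma 4 (Energy floor).** There are sets $\mathcal A\subseteq\{0,1\}^n$ such that $P_{Z^n}(\mathcal A)\to1$, while $Q_{x^n}(\mathcal A)\to0$ uniformly over all strings with
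$$|x^n|\le(1-\xi)L-S_n.$$

*Proof:* Let $t=(1-\xi)L-S_n$. If $t<0$, take $\mathcal A=\{0,1\}^n$. Otherwise $q<p$ and $S_n\le L$.

Warren simulates Bob under every key and accepts if one of the simulations is likely to land in a small decoding set. Precisely, call $(w,v)$ *small* if $P_0^n(\mathcal D_{w,v})\le L/M$. All but a fraction $1/L$ of the pairs are small. Define
$$\mathcal A=\bigcup_{(w,v)\text{ small}}\big\{z^n:\Pr[Y^n\in\mathcal D_{w,v}\,|\,z^n]\ge\tfrac12\big\}.$$
If $(W,V)$ is small and $Z^n\notin\mathcal A$, then Bob errs with conditional probability at least $1/2$. Thus $P_{Z^n}(\mathcal A)\ge1-1/L-2P_e$.

Now fix $x^n$ with $|x^n|\le t$. Put $\tau=(t+\xi L/2)D_Y$ and
$$\mathcal E_{w,v}=\mathcal D_{w,v}\cap\{y^n:\imath(x^n,y^n)\le\tau\}.$$
For a small pair,
$$P_{x^n}(\mathcal E_{w,v})\le e^\tau L/M=Le^{-(S_n+\xi L/2)D_Y}=:\epsilon.$$

If $z^n\in\mathcal A$, then either $\Pr[\imath(x^n,Y^n)>\tau\,|\,z^n]\ge1/4$, or $\Pr[Y^n\in\mathcal E_{w,v}\,|\,z^n]\ge1/4$ for some small pair. The first event has $Q_{x^n}$-probability $O(1/L)$ by (3) and Markov's inequality. By Lemma 3, the second has probability at most
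$$4^r\sum_{(w,v)\text{ small}}P_{x^n}(\mathcal E_{w,v})^{1/\eta}\le4^rK\epsilon^{1/\eta-1}, \tag{4}$$
because the sets $\mathcal E_{w,v}$ are disjoint for each $v$.

Let $\Delta'=D_Y(1/\eta-1)<\Delta$. Since $\log K\le\Delta S_n$ and $S_n\le L$, the logarithm of (4) is at most
$$(\Delta-\Delta')L-\Delta'\xi L/2+O(\log L).$$
As $\eta\downarrow D_Y/D_Z$ we have $\Delta'\uparrow\Delta$. A fixed $\eta$ close enough to $D_Y/D_Z$ therefore makes (4) vanish. ∎

## IV. Stealth Communication with Optimal Obfuscation

A *scheme* consists of a code and a random obfuscation string $X_o^n$ with an arbitrary distribution. Warren knows the scheme, but not the key or Alice's private randomness. He observes $Z^n$ if a message is sent and $Z_o^n$ otherwise. A sequence of schemes is *admissible* if
$$\mathbb E|X_o^n|\le B_n,\qquad K\le K_n,\qquad P_e\to0,\qquad\limsup_{n\to\infty}d(P_{Z^n}\|P_{Z_o^n})\le\delta.$$
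As in [7], Bob is evaluated only when a message is sent. Sec. V explains how he can also recognize obfuscation.

We first study a scalar problem and then show that it governs coded stealth.

### A. The Scalar Problem

Let $0\le b<\infty$ and $0\le s\le\infty$. For $a\ge0$, set $c=[a-s]^+$. Call $a$ *feasible* if there are a probability measure $\mu$ on $[a,\infty)$ and a measure $\pi$ of mass at most one on $[c,\infty)$ such that
$$\int t\,d\pi(t)\le b,\qquad d(\mu*\varphi\,\|\,\pi*\varphi)\le\delta. \tag{5}$$
Let $a^*(b,s)$ be the supremum of the feasible values. For each $a$, (5) is a convex feasibility problem.

Energies here are in units of $\sigma\sqrt n$. The measure $\mu$ describes the energy of a transmission, and $\pi$ describes the obfuscation strings that reach the floor $c$.

We have $a^*<\infty$. Indeed, as $a\to\infty$, the event $\{z>a/2\}$ has probability tending to one under $\mu*\varphi$ and mass at most $4b/a+\Phi(-a/4)$ under $\pi*\varphi$, which contradicts (1). Also $a^*>0$ if $b+s>0$: take $\mu=\pi=\langle b\rangle$ if $b>0$, and otherwise take $\mu=\langle a\rangle$, $\pi=\langle0\rangle$ with $a$ small.

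**Theorem 1.** Let $d=\mathbb D$ and $k=\sqrt{2\delta}$.

(a) If $\pi$ is restricted to $[c,b]$, the largest feasible value is $b+\min(s,k)$. Moreover, $a^*(0,s)=\min(s,k)$ and $a^*(b,0)=e^\delta b$.

(b) For every $b>0$ and every $s$, we have $a^*(b,s)>b+\min(s,k)$.

(c) For fixed $s>k$, as $b\downarrow0$,
$$a^*(b,s)=k+b\exp\Big(2\sqrt{\delta\log(1/b)}+O(\log\log(1/b))\Big).$$

(d) As $b\to\infty$, we have $a^*(b,s)=e^\delta b+O(1/b)$ uniformly in $s$.

*Proof:* For a positive nondecreasing $h$, the Donsker–Varadhan inequality and (5) give
$$\delta\ge\mathbb E[\log h(a+N)]-\log\int\mathbb E[h(t+N)]\,d\pi(t). \tag{6}$$

(a) A nonzero measure on $[c,b]$ requires $a\le b+s$. For $a\ge b$, the choice $h(z)=e^{(a-b)z}$ in (6) gives $\delta\ge(a-b)^2/2$. The pair $\mu=\langle b+\min(s,k)\rangle$, $\pi=\langle b\rangle$ attains the resulting bound. For $b=0$ the restriction on $\pi$ holds automatically.

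If $s=0$, then $\pi$ has mass at most $b/a$, and $h=1$ gives $a\le e^\delta b$. The value $a=e^\delta b$ is feasible for every $s$, using $\mu=\langle a\rangle$ and $\pi=e^{-\delta}\langle a\rangle$.

(b) Let $a=b+\min(s,k)$ and $\mu=\langle a\rangle$. We first find a $\pi$ on $[b,\infty)$ with energy $b$ and divergence strictly below $\delta$. If $s<k$, take $\pi=\langle b\rangle$. Otherwise, take
$$\pi=(1-\epsilon t/b)\langle b\rangle+\epsilon\langle t\rangle,\qquad t>b.$$
At $\epsilon=0$ the divergence is $\delta$. Its right derivative is $t/b-e^{k(t-b)}$, which is negative for large $t$.

Now shift both measures to the right by $\epsilon'$ and multiply $\pi$ by $b/(b+\epsilon')$. The energy and floor constraints hold for $a+\epsilon'$, and the divergence grows by $\log(1+\epsilon'/b)$. Hence $a+\epsilon'$ is feasible for small $\epsilon'$.

(c) Put $z_0=\sqrt{2\log(1/b)}$, so that $kz_0=2\sqrt{\delta\log(1/b)}$. Feasible values are bounded as $b\downarrow0$. For a feasible $a\ge k$, use $h(z)=\exp(a\min(z,z_0)-a^2/2)$. For small $b$,
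$$\mathbb E[\log h(a+N)]\ge a^2/2-a\varphi(z_0-a)\ge a^2/2-abe^{az_0}.$$
Also $\mathbb E[h(N)]\le1$, and $h$ has Lipschitz constant at most $ae^{az_0}$. The integral in (6) is therefore at most $1+abe^{az_0}$. We obtain $k^2/2\ge a^2/2-2abe^{az_0}$, and so $a-k\le4be^{az_0}$. This implies $(a-k)z_0\to0$, and hence $a-k\le5be^{kz_0}$ for small $b$.

For the lower bound, take $\mu=\langle a\rangle$ and $\pi=(1-\epsilon)\langle0\rangle+\epsilon\langle z_0\rangle$ with $\epsilon=b/z_0$. The ratio $(\pi*\varphi)/\varphi$ is at least $1-\epsilon$ everywhere, and at least $2(1-\epsilon)$ for $z\ge z_0+(\log z_0)/z_0$. For $a\ge k$, the divergence is thus at most
$$a^2/2+2\epsilon-(\log2)\,\Phi\big(k-z_0-(\log z_0)/z_0\big).$$
The last term is of order $be^{kz_0}/z_0^2$, which dominates $\epsilon$. We may therefore take $a-k$ of this order. Since $s>k$, the floor is zero for small $b$.

(d) The lower bound was shown in (a). For a feasible $a\ge b$, let $h(z)=z$ for $z\ge a/2$ and $h(z)=1/a$ otherwise. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
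$$\mathbb E[\log h(a+N)]\ge\log a-O(a^{-2}).$$
For $t\le a/4$ we have $\mathbb E[h(t+N)]=O(1/a)$. For $t\ge a/4$ we have $\mathbb E[h(t+N)]\le1/a+t+\varphi(a/4)$. Thus (6) yields
$$a\le e^\delta\big(b+O(1/a)\big)\big(1+O(a^{-2})\big)=e^\delta b+O(1/b).\qquad∎$$

Variational distance admits a more explicit solution. Define
$$\Lambda(z)=\sup_{t>0}\frac{\Phi(t-z)-\Phi(-z)}{t}.$$

**Theorem 2.** Let $d=\mathbb V$ and $a>b>0$. The distance in (5) is minimized by $\mu=\langle a\rangle$ and a measure $\pi$ with at most two atoms. If $s=\infty$, this $\pi$ is a probability measure with one atom at zero and one positive atom, and
$$a^*(b,\infty)=\inf_{z\in\mathbb R}\Big\{z+\Phi^{-1}\big(\delta+\Phi(-z)+b\Lambda(z)\big)\Big\}, \tag{7}$$
where $\Phi^{-1}(y)=\infty$ for $y\ge1$.

*Proof:* If $c=a$, then $\pi$ has mass at most $b/a$, and $(b/a)\langle a\rangle$ is optimal. Let $c<a$. By compactness, some $\pi$ minimizes
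$$F(\pi)=\int\big[\varphi(y-a)-(\pi*\varphi)(y)\big]^+dy$$
among measures on $[c,a]$ with mass at most one and energy at most $b$.

This $\pi$ is not of the form $\theta\langle a\rangle$. Otherwise $\theta\le b/a$, and for $\max(b,c)<t<a$ the derivative of $F$ toward $(b/t)\langle t\rangle$ would be $\theta-b/t<0$. Consequently, the ratio $(\pi*\varphi)(y)/\varphi(y-a)$ decreases strictly from $\infty$ and is below one at $y=a$. It equals one at a unique point $z<a$, and
$$F(\pi)=\Phi(a-z)-\int\Phi(t-z)\,d\pi(t).$$

By dominated convergence, the derivative of $F$ toward $\pi'$ is $-\int\Phi(t-z)\,d(\pi'-\pi)$. So $\pi$ maximizes $\int\Phi(t-z)\,d\pi$ under the same two linear constraints. Lagrange duality gives a line $\ell(t)=\lambda_0+\lambda_1t$ with $\lambda_0,\lambda_1\ge0$ such that:

- $\ell(t)\ge\Phi(t-z)$ on $[c,a]$, with equality on the support of $\pi$;
- $\ell(b)=\int\Phi(t-z)\,d\pi(t)$.

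At support points $t<a$, comparing right derivatives gives $\varphi(t-z)\le\lambda_1$. The crossing condition $\varphi(a-z)=\int\varphi(t-z)\,d\pi(t)$ then implies $\varphi(a-z)\le\lambda_1$. Since $z<a$, the line dominates $\Phi(t-z)$ on all of $[c,\infty)$. The event $(z,\infty)$ now shows that every pair allowed in (5) has distance at least $\Phi(a-z)-\ell(b)=F(\pi)$.

A contact point $t>c$ is a local minimum of $\ell(t)-\Phi(t-z)$, so $\varphi(t-z)=\lambda_1$ and $t\ge z$. There is at most one such point. Hence $\pi$ has at most one atom besides $c$.

Let $s=\infty$, so that $c=0$. Then $\lambda_0\ge\Phi(-z)>0$, and complementary slackness shows that $\pi$ has mass one. A single atom at $t>0$ would give $z=(a+t)/2>t$, which is impossible. Thus $\pi$ charges zero, so $\lambda_0=\Phi(-z)$ and $\lambda_1\ge\Lambda(z)>0$. The energy constraint is then tight, there is a positive atom, and $\lambda_1=\Lambda(z)$.

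The minimum distance is therefore $\Phi(a-z)-\Phi(-z)-b\Lambda(z)$. For all $a$ and $z$, the event $(z,\infty)$ shows that this expression is a lower bound on the distance. Values $a\le b$ are always feasible. So $a$ is feasible if and only if the expression is at most $\delta$ for all $z$, which gives (7). ∎

### B. Coded Stealth

**Theorem 3.** Let $0<p,q<1/2$ with $p\ne q$, and let $d$ be $\mathbb D$ or $\mathbb V$. Suppose that $B_n=o(n)$, that $B_n+S_n\to\infty$, and that the limits
$$b=\lim\frac{B_n}{\sigma\sqrt n},\qquad s=\lim\frac{S_n}{\sigma\sqrt n}$$
exist in $[0,\infty]$. Define
$$A_n=\begin{cases}gB_n+S_n,& b=s=0,\\ a^*(b,s)\,\sigma\sqrt n,& b<\infty,\ b+s>0,\\ gB_n,& b=\infty.\end{cases}$$
Every admissible sequence of schemes satisfies $\log M\le(1+o(1))D_YA_n$, and some admissible sequence satisfies $\log M\sim D_YA_n$.

*Proof of the converse:* Since $A_n\to\infty$, we need only consider subsequences along which $L=(\log M)/D_Y\to\infty$. Warren combines the test of Lemma 4 with the weight statistic used in covert converses [2], [12]:
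$$T(z^n)=\frac{|z^n|-nq}{\sqrt{nq\bar q}}.$$
Given the input $x^n$, this statistic has mean $|x^n|/(\sigma\sqrt n)$ and variance one. By the Berry–Esseen theorem, its centered version tends to $N$ in distribution, uniformly in $x^n$.

*Case $b=s=0$.* Lemma 4 and (1) give
$$\Pr\big[|X_o^n|>(1-\xi)L-S_n\big]\ge1/g-o(1).$$
Markov's inequality yields $(1-\xi)L\le S_n+(g+o(1))B_n$. Now let $\xi\downarrow0$.

*Case $b=\infty$.* It suffices to consider subsequences with $L/\sqrt n\to\infty$. Let $\xi<1/3$. By Lemma 2, the event $T\ge(1-2\xi)L/(\sigma\sqrt n)$ has probability tending to one under $P_{Z^n}$. Under $P_{Z_o^n}$, its probability is at most $B_n/((1-3\xi)L)+o(1)$. By (1), and letting $\xi\downarrow0$,
$$L/\sqrt n\to\infty\quad\Longrightarrow\quad L\le(g+o(1))B_n. \tag{8}$$

*Case $b<\infty$, $b+s>0$.* The implication (8) holds for any $b$, so $L/\sqrt n$ is bounded. Let $\xi=\xi_n\downarrow0$ so slowly that Lemmas 2 and 4 remain valid. Pass to a subsequence along which the following hold.

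- $L/(\sigma\sqrt n)\to a<\infty$.
- The law of $|X^n|/(\sigma\sqrt n)$ converges weakly on $[0,\infty]$ to $\mu_0+\theta\langle\infty\rangle$. By Lemma 2, $\mu_0$ is supported on $[a,\infty)$.
- The law of $|X_o^n|/(\sigma\sqrt n)$, restricted to the event $|X_o^n|>(1-\xi_n)L-S_n$, converges weakly to a measure $\pi$. These laws are tight because their means are bounded.

The measure $\pi$ has mass at most one and energy at most $b$, and it is supported on $[[a-s]^+,\infty)$.

Let Warren output $T(z^n)$ if $z^n\in\mathcal A$, and an isolated rejection symbol otherwise. Under $P_{Z^n}$, the law of his output converges to $\mu_0*\varphi+\theta\langle\infty\rangle$. Under $P_{Z_o^n}$, the statistic $T$ is tight, and strings below the floor are accepted with vanishing probability. Hence every limit law of his output has no mass at $\pm\infty$ and is dominated on $\mathbb R$ by $\pi*\varphi$.

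Data processing, lower semicontinuity and monotonicity now give
$$d\big(\mu_0*\varphi+\theta\langle\infty\rangle\,\big\|\,\pi*\varphi\big)\le\delta.$$
For $d=\mathbb D$ this forces $\theta=0$. For $d=\mathbb V$ the left side is $\theta+\int[\mu_0*\varphi-\pi*\varphi]^+$. In both cases, $\mu=\mu_0+\theta\langle a\rangle$ satisfies (5). Thus $a\le a^*(b,s)$. ∎

*Proof of achievability:* Fix $\lambda\in(0,1)$, and then fix a sufficiently small $\xi>0$. Split the block into parts of lengths $m_1=\lceil\sqrt{nA_n}\rceil$ and $m_2=n-m_1$. Then $A_n=o(m_1)$ and $m_2\sim n$. The parts carry independent messages with energies $C,U\le A_n$, chosen below. If $C$ or $U$ is below $\sqrt{A_n}$, the corresponding code is replaced by the all-zero word.

*The two codes.* The first part uses no key and no padding. Apply Lemma 1(a) with $u=(1-\xi)C$, and replace words of weight above $C$ by zeros. This gives a reliable code with weights at most $C$ and
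$$\log M_1=(1-\xi)^2CD_Y-O(1).$$
A *dummy* is a uniformly chosen word of this code.

The second part uses Lemma 1 with $u=U$ and $\log M_2=(1-\xi)UD_Y-O(1)$. If $p<q$, then part (b) of the lemma holds with $K=1$. If $q<p$, it holds with
$$\log K=U\big(\Delta+\xi(D_Y+D_Z)\big)+O(1).$$
Our choices will satisfy $U\le(\lambda+o(1))S_n$, so the key budget is met for small $\xi$.

*The obfuscation.* An idle Alice either stays silent or sends a dummy followed by noise. Let $R$ be the output measure of the second part on the event that she sends a dummy. It does not depend on the codebooks. Warren's first part has the same law for a dummy as for a message. Discarding the silent event therefore gives
$$d(P_{Z^n}\|P_{Z_o^n})\le d(P_{Z|\mathcal C}\|R),$$
where $\mathcal C$ is the second codebook. Moreover, Lemma 1(b) implies
$$\mathbb E[d(P_{Z|\mathcal C}\|R)]\le d(\bar P\|R)+o(1). \tag{9}$$
For $\mathbb V$, this follows from the triangle, Pinsker and Jensen inequalities. For $\mathbb D$, it follows from the decomposition used in [7], whose cross term has mean zero:
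$$\mathbb E[\mathbb D(P_{Z|\mathcal C}\|R)]=\mathbb E[\mathbb D(P_{Z|\mathcal C}\|\bar P)]+\mathbb D(\bar P\|R).$$

Take positive $\epsilon_n\to0$ with $\mathbb E[P_e]\le\epsilon_n^2$, and select a codebook for which $d(P_{Z|\mathcal C}\|R)+P_e/\epsilon_n$ is at most its mean. This codebook meets the bound in (9), and it is reliable whenever that bound stays finite. It remains to choose the parameters and evaluate $d(\bar P\|R)$.

*Case $b=\infty$.* Take $C=gB_n$ and $U=0$. With probability $1/g$, send a dummy followed by zeros. The mean energy is at most $B_n$, and $d(\bar P\|R)=\delta$.

*Case $b=s=0$.* Use the same $C$ and the same obfuscation, with $U=\lambda S_n$ and no padding. Now $R=Q_0^{m_2}/g$ and $\mathbb D(\bar P\|Q_0^{m_2})=O(U^2/n)\to0$. Hence $d(\bar P\|R)\le\delta+o(1)$.

*Case $b<\infty$, $b+s>0$.* Take a feasible $a>0$ with measures $\mu$ and $\pi$. At the cost of replacing $\delta$ by $\delta+\xi$, we may assume that both have bounded support. To see this, first condition $\mu$ on a large interval, and then restrict $\pi$ to a large interval. For $\mathbb V$, both changes are small in variational distance.

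For $\mathbb D$, write $f=\mu*\varphi$ and $f_o=\pi*\varphi$. In the first step, the integrands converge pointwise and are eventually bounded above by the integrable function $2f[\log(2f/f_o)]^+$, so the reverse Fatou lemma applies. In the second step, the log-likelihood ratios grow at most linearly and decrease to their limit, so monotone convergence applies.

Put $\nu=\lambda\sigma\sqrt n$, $C=\nu c$, and $U=\nu(a-c)=\nu\min(a,s)$. Alice proceeds as follows.

- When sending a message, she draws $t$ from $\mu$ and pads the second part with $\rho'=\nu(t-a)/m_2$.
- When idle, she draws $t$ from $\pi$ and sends a dummy followed by i.i.d. Bernoulli$(\nu(t-c)/m_2)$ symbols. With the probability missing from $\pi$, she stays silent.

Her mean obfuscation energy is at most $\nu b$, which is at most $B_n$ for large $n$.

Both $\bar P$ and $R$ are mixtures of measures $Q_\rho^{m_2}$ with $y=m_2\rho/(\sigma\sqrt n)$ bounded. Let $T$ now be the weight statistic of the second part. A Taylor expansion gives, uniformly for bounded $y$,
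$$\log\frac{Q_\rho^{m_2}}{Q_0^{m_2}}=(y+o(1))T-\frac{y^2}2+o(1).$$
Under $Q_\rho^{m_2}$, the variable $T-y$ tends to $N$ in distribution and has bounded second moment.

Let $\mu'$ and $\pi'$ be the images of $\mu$ and $\pi$ under $t\mapsto\lambda(t-c)$. Then $\log(\bar P/R)=\ell_n(T)$, where $\ell_n\to\log\frac{\mu'*\varphi}{\pi'*\varphi}$ locally uniformly and $|\ell_n(z)|=O(1+|z|)$. The two stealth measures equal $\mathbb E_{\bar P}[\ell_n(T)]$ and $\mathbb E_{\bar P}\big[[1-e^{-\ell_n(T)}]^+\big]$. Uniform integrability yields
$$d(\bar P\|R)\to d(\mu'*\varphi\|\pi'*\varphi)\le d(\mu*\varphi\|\pi*\varphi)\le\delta+\xi.$$
The first inequality is data processing through $z\mapsto\lambda(z-c)+\sqrt{1-\lambda^2}\,N$.

In all cases, $\log M\ge(1-\xi)^2(C+U)D_Y-o(A_n)$. Letting $\lambda\uparrow1$, $\xi\downarrow0$ and, in the last case, $a\to a^*$ sufficiently slowly completes the proof. ∎

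Call an obfuscation *steady* if $\Pr[|X_o^n|>(1+\xi)B_n]\to0$ for every $\xi>0$. When $B_n\to\infty$, this includes all i.i.d. obfuscation within the budget and all obfuscation with peak energy $B_n$.

**Corollary.** In the setting of Theorem 3, let $d=\mathbb D$ and $0<b<\infty$. The optimum with steady obfuscation is
$$\log M\sim D_Y\big(b+\min(s,\sqrt{2\delta})\big)\sigma\sqrt n.$$
Its coefficient is strictly below that of the unrestricted optimum.

*Proof:* For steady obfuscation, the measure $\pi$ in the converse is supported on $[c,b]$. The scheme built from $\pi=\langle b\rangle$ is steady. Now apply Theorem 1(a) and (b). ∎

## V. Discussion

We first compare with [7], taking $d=\mathbb D$. In our notation, the i.i.d. scheme given there achieves
$$\log M\sim D_Y\min\big(S_n,\ B_n+\sigma\sqrt{2\delta n}\big).$$
For $B_n\gg\sqrt n$, Theorem 3 improves the best value of this expression by the factor $e^\delta$ and needs no key. It also shows that no key length or obfuscation pattern does better to first order.

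Suppose that $q<p$, that $B_n$ is proportional to $n^\beta$ with $0<\beta<1$, and that $\log K_n$ is asymptotically proportional to $n^\gamma$ with $\gamma>0$. The optimal message length then has exponent
$$\alpha=\max\{\beta,\min(\gamma,1/2)\}.$$
The plateau $\alpha=1/2$ for $\beta<1/2$ in [7, Fig. 2] thus requires a key of order $\sqrt n$. Without a key, $\log M\sim e^\delta D_YB_n$ for all $0<\beta<1$.

For $B_n=0$, the value $a^*(0,s)=\min(s,\sqrt{2\delta})$ agrees with the covert throughput of [3], [4] and with the key–throughput tradeoff of [5, Cor. 3]. Those results concern a silent idle input. Lemma 4 rejects all light input strings at once, which is what permits an optimization over arbitrary obfuscation. Theorem 1(c) shows that the first units of obfuscation energy are worth much more than the additive law of [7] suggests.

The ingredients of our scheme have precedents. Dummy messages are standard in traffic padding and in Rivest's chaffing and winnowing [13]. Han *et al.* [14] numerically optimize an idle-slot distribution on the complement of a fixed finite-length code. Randomized jammer activity under an average power constraint is studied in [15]. Two-level power randomization is shown in [16] to be optimal for a jammer facing an adaptive Neyman–Pearson detector, and the majorant argument in Theorem 2 is similar in spirit. Mixing with the all-zero word is used in [17] on the side of the code, whereas we use it on the side of the obfuscation.

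We end with two remarks. First, Bob can recognize obfuscation with an additional key of arbitrarily slowly diverging length, using the idea of [13]. Take $M$ and $K_0$ to be powers of two, and replace $\log_2K_0$ message bits by fresh key bits that Bob checks after decoding. Warren's distributions do not change. When Alice is idle, Bob's estimate is independent of these key bits, so he accepts with probability at most $1/K_0$.

Second, our results are first order, and they exclude $p=q$. For informational divergence, we have not solved (5) in closed form at general $b$. Lemma 3 relies on the symmetry of the BSC, so other channels may have a different floor.
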